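\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\kk}{\boldsymbol{\kappa}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\te}{\boldsymbol{\theta}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}

\title{Trend and seasonality estimation for point-process time series with long memory}
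\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimators of trend and seasonality for time series of log-Gaussian Cox processes are known to be asymptotically Normal for $m$-dependent series and a fixed spline model. We remove both restrictions. For the existing working-likelihood estimator we find the exact rate, and a necessary and sufficient condition for normality, under arbitrary stationary Gaussian dependence. The rate can be logarithmic and the limit can be non-Normal. We then show that a conditional-likelihood estimator avoids the slowdown. If some finite difference of the latent series has short memory, it recovers trend and seasonality at the rates of independent replications, however slowly the autocovariances vanish. It is asymptotically Normal with a growing number of knots, needs no model for the baseline intensity, and has standard errors that require no estimate of the memory.
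\end{abstract}

\section{Introduction}

Event data are often recorded over a long period and then cut into days, so that each day gives a random set of times or locations. Bicycle rentals at a station and thefts in a city are typical examples. The result is a time series $X_1,\dots,X_n$ whose terms are point processes. As with any time series, one first wants to separate trend and seasonality from noise.

Gervini and Kopischke (2026) proposed a log-Gaussian Cox model for this purpose and fitted it by maximizing a Poisson working likelihood. Their main theorem gives $\sqrt n$-asymptotic normality when the latent Gaussian processes are independent, and the December 2026 revision extends it to $m$-dependent processes. Both versions fix the spline basis and assume that the seasonal means and the latent variance lie in its span. The first version also remarks that normality persists whenever the autocovariances tend to zero. We will see that this is not so.

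For scalar counts, working-likelihood estimators have been studied under short memory or strong mixing (Davis et al., 2000; Davis and Wu, 2009; Barreto-Souza and Chan, 2026). Sums of functions of Gaussian sequences obey the central limit theorem of Breuer and Major (1983) or the non-central theorems of Dobrushin and Major (1979) and Taqqu (1979); D\"uker et al.\ (2026) treat Hilbert-valued sequences. The role of quadratic terms under oscillating covariances appears in Rosenblatt (1981) and Maini and Nourdin (2024), and eigenvalue criteria for normality are known for Gaussian quadratic forms (e.g.\ Viitasaari, 2015). Periodic weights are known to attenuate long memory in linear regression (Yajima, 1991) and for nonlinear functions of scalar series with power-law covariances (Ivanov et al., 2013).

This paper has two goals. The first is to determine when the working-likelihood estimator is asymptotically Normal, at any rate and with no assumption on the autocovariances. The answer depends on the largest eigenvalue of the latent covariance operator (Theorems \ref{t:rate} and \ref{t:iff}).

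The second goal is to do better than that estimator. Long memory in a numerical series can be removed by differencing, an operation that point patterns do not admit. We show that conditioning on the pooled event locations has the same effect. The conditional likelihood is that of Diggle and Rowlingson (1994) and Hessellund et al.\ (2022), who used it to eliminate a background intensity in spatial data. What is new is that it also eliminates long memory of any strength (Theorems \ref{t:cond} and \ref{t:se}). Section \ref{s:ex} gives a model where the error in the seasonal components drops from $(\log n)^{-1/2}$ to $n^{-1/2}$.

Sections \ref{s:back} and \ref{s:model} set up the notation and the model, Section \ref{s:est} defines the estimators, and Section \ref{s:asy} states the results. Examples follow in Section \ref{s:ex}. All proofs are in the Supplementary Material at the end.

\section{Background on point processes}\label{s:back}

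Let $R$ be a compact subset of $\mathbb R$ or $\mathbb R^2$ with positive Lebesgue measure. A Cox process $X_t$ on $R$ is, given a random function $\Lambda_t$, a Poisson process with intensity $\Lambda_t$ (M\o ller and Waagepetersen, 2004, ch.~5). We write $x=(t,u)$ for a point of $E_n=\{1,\dots,n\}\times R$. An integral without a stated domain is over $E_n$, that is, $\int f=\sum_{t=1}^n\int_Rf(t,u)\,du$. With $m(x)=m_t(u)=E\Lambda_t(u)$, Campbell's theorem shows that
\[
S(g)=\sum_{t=1}^n\sum_{u\in X_t}g(t,u)-\int gm
\]
has mean zero for bounded $g$.

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ applied to a matrix or operator is the operator norm. Constants $C$ may depend on the model but not on $n$. The symbol $\asymp$ means equality up to such constants for large $n$.

\section{Additive trend and seasonality models}\label{s:model}

Let $d$ be the seasonal period and $r\ge2$ the period of the trend. Let $j(t)\in\{1,\dots,d\}$ be the residue of $t$ modulo $d$, and let $\mathbf b(t)\in\mathbb R^q$ be an $r$-periodic trend basis. The model of Gervini and Kopischke (2026) is
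\begin{equation}\label{e:model}
\log\Lambda_t(u)=\mu_0(u)+s_{0j(t)}(u)+\et_0^T\mathbf b(t)+Y_t(u),\qquad \sum_{j=1}^ds_{0j}=0,
\end{equation}
with baseline $\mu_0$, seasonal components $s_{0j}$ and trend $\et_0^T\mathbf b(t)$. The $Y_t$ are centered Gaussian processes, stationary in $t$. Put
\[
\gamma_k(u,u')=\cov\{Y_t(u),Y_{t+k}(u')\},\qquad v(u)=\gamma_0(u,u),\qquad \bar v=\sup_R v .
\]
Then $m_t(u)=e^{\et_0^T\mathbf b(t)}\lambda_{0j(t)}(u)$, where $\lambda_{0j}=\exp(\mu_0+s_{0j}+v/2)$.

Let $\Gamma_n$ be the operator on $L^2(E_n)$ with kernel $\gamma(x,x')=\gamma_{t'-t}(u,u')$. Its largest eigenvalue and Hilbert--Schmidt norm are
\[
\nu_n=\|\Gamma_n\|,\qquad \|\Gamma_n\|_{\HS}^2=\sum_{|k|<n}(n-|k|)\|\gamma_k\|_2^2 .
\]

\section{Estimation of trend and seasonality}\label{s:est}

Let $\be(u)\in\mathbb R^p$ be a basis of functions on $R$, such as splines. For $\kk=(\te_1,\dots,\te_d,\et)$ define $\bz_t(u)$ by $\kk^T\bz_t(u)=\te_{j(t)}^T\be(u)+\et^T\mathbf b(t)$. The \emph{working-likelihood estimator} $\hat\kk$ of Gervini and Kopischke (2026) maximizes
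\[
\rho_n(\kk)=\frac1n\sum_{t=1}^n\sum_{u\in X_t}\kk^T\bz_t(u)-\frac1n\int e^{\kk^T\bz}.
\]
If there is no maximizer we set $\hat\kk=(n,\dots,n)$, so that non-existence counts as a failure.

For the second estimator we discard an incomplete last cycle and take $n=Nr$. Write $s_j=\boldsymbol\xi_j^T\be$ for $j<d$ and $s_d=-\sum_{j<d}s_j$. For $\ph=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{d-1},\et)$ define $\bw_t(u)$ by $\ph^T\bw_t(u)=s_{j(t)}(u)+\et^T\mathbf b(t)$. If $Y_t$ did not depend on $t$, an event at $u$ would belong to day $a$ of the cycle with probability
\[
\pi_a(u;\ph)=\frac{\exp\{\ph^T\bw_a(u)\}}{\sum_{a'=1}^r\exp\{\ph^T\bw_{a'}(u)\}},
\]
whatever $\mu_0$ and $Y$ may be. Extend $\pi_a$ periodically in $a$. The \emph{conditional-likelihood estimator} $\hat\ph$ maximizes the concave function
\[
L_n(\ph)=\frac1n\sum_{t=1}^n\sum_{u\in X_t}\log\pi_t(u;\ph).
\]
This is a multinomial logistic regression. Its components give $\tilde s_j$ and $\tilde\et$, the estimators of $s_{0j}$ and $\et_0$. It does not estimate the baseline.

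\section{Asymptotics}\label{s:asy}

The results use the following assumptions.

\begin{description}
\item[A1] Given the $\Lambda_t$s, the $X_t$s are independent Poisson processes with intensities $\Lambda_t$.
\item[A2] The $Y_t$, $t\in\mathbb Z$, are jointly Gaussian, centered and stationary in $t$, with continuous paths on $R$.
\item[A3] Model (\ref{e:model}) holds with bounded measurable $\mu_0$ and $s_{0j}$, and $d$ divides $r$. The components of $\mathbf b$ and the $d$ seasonal indicators are linearly independent on $\{1,\dots,r\}$.
\item[A4] The span of $\be$ contains the constants, $\be$ is orthonormal in $L^2(R)$, and $\sup_u|\be(u)|^2\le Cp$.
\item[A5] $\|\gamma_k\|_\infty\to0$ as $k\to\infty$.
\item[A6] For some $K\ge0$, the $K$-th difference in $t$ of $Y_t$ has autocovariance functions $\gamma_k^{[K]}$ with $\sum_k\|\gamma_k^{[K]}\|_\infty<\infty$.
\end{description}

Orthonormality is only a normalization, and A4 holds for splines with equally spaced knots on an interval or rectangle. Assumption A6 holds with $K=0$ for $m$-dependent series and geometrically decaying autocovariances. It holds with $K=1$ if $\sum_k\|\gamma_{k+1}-\gamma_k\|_\infty<\infty$, so it allows arbitrarily slow decay.

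\subsection{The working-likelihood estimator}

Here the basis is fixed. Let $\te_j^*$ maximize the strictly concave and coercive function $\int_R(\lambda_{0j}\te^T\be-e^{\te^T\be})$, and put $\kk_0=(\te_1^*,\dots,\te_d^*,\et_0)$. If $\log\lambda_{0j}$ is in the span of $\be$, as Gervini and Kopischke assume, then $\te_j^{*T}\be=\log\lambda_{0j}$ and $\kk_0$ is their limit. Define
\[
\bU_n=\nabla\rho_n(\kk_0),\quad \bH_n=-\nabla^2\rho_n(\kk_0),\quad \boldsymbol\Omega_n=n\bH_n^{-1}\var(\bU_n)\bH_n^{-1},\quad \sigma_n^2=E|\bU_n|^2 .
\]

\begin{theorem}\label{t:rate}
Under A1--A4,
\begin{equation}\label{e:rate}
n^2\sigma_n^2\asymp n+E\Big|\int\bz\,mY\Big|^2+\|\Gamma_n\|_{\HS}^2 .
\end{equation}
Moreover, $E\min(|\hat\kk-\kk_0|^2,1)\asymp\sigma_n^2$ and $P(|\hat\kk-\kk_0|\ge\sigma_n/C)\ge1/C$ for large $n$. In particular, $\hat\kk$ is consistent if and only if $\nu_n=o(n)$, which holds under A5.
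\end{theorem}

\begin{theorem}\label{t:iff}
Assume A1--A4 and $\nu_n=o(n)$. All weak limit points of $(\hat\kk-\kk_0)/\sigma_n$ are Normal if and only if
\begin{equation}\label{e:crit}
\nu_n=o(n\sigma_n).
\end{equation}
For every vector $\bc$,
\begin{equation}\label{e:cf}
\Big|Ee^{\ii\bc^T(\hat\kk-\kk_0)/\sigma_n}-e^{-\bc^T\boldsymbol\Omega_n\bc/(2n\sigma_n^2)}\Big|\le C(1+|\bc|)^3\,\frac{1+\nu_n}{n\sigma_n}.
\end{equation}
If (\ref{e:crit}) fails, some fixed linear combination of $\hat\kk$ has no nondegenerate Normal limit under any centering and scaling.
\end{theorem}

The limits in Theorem \ref{t:iff} may be singular, because some linear combinations can converge faster than $\sigma_n$. Part (a) of the next result standardizes all of them.

\begin{corollary}\label{c:suff}
Assume A1--A4.
\begin{enumerate}
\item[(a)] If $\sum_k\|\gamma_k\|_2^2<\infty$, then $\sqrt n\,\boldsymbol\Omega_n^{-1/2}(\hat\kk-\kk_0)\overset{D}{\to}N(\mathbf 0,\mathbf I)$.
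\item[(b)] If A5 holds and every $\gamma_k$ is nonnegative, then (\ref{e:crit}) holds.
\end{enumerate}
\end{corollary}

Part (a) covers the independent and $m$-dependent cases. By Theorem \ref{t:rate}, its hypothesis is necessary for $\hat\kk$ to be $\sqrt n$-consistent.

\subsection{The conditional-likelihood estimator}

The basis and its dimension $p$ may now depend on $n$. Let $\ph_n=(\boldsymbol\xi_{n1},\dots,\boldsymbol\xi_{n,d-1},\et_0)$ be deterministic, and let $e_n$ be the largest sup-norm error of its seasonal components as approximations to the $s_{0j}$. Define
\[
\pi_a(u)=\frac{m_a(u)}{\sum_{a'=1}^rm_{a'}(u)},\qquad \tw_t(u)=\bw_t(u)-\sum_{a=1}^r\pi_a(u)\bw_a(u),
\]
\[
\bG=\frac1n\int\tw\tw^Tm,\qquad \bQ_n=\frac1n\var\int\tw\Lambda,\qquad \boldsymbol\Sigma_n=\bG^{-1}(\bG+\bQ_n)\bG^{-1}.
\]

\begin{theorem}\label{t:cond}
Assume A1--A6. The eigenvalues of $\boldsymbol\Sigma_n$ are bounded away from $0$ and $\infty$, and the following hold.
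\begin{enumerate}
\item[(a)] If $p^2/n\to0$ and $pe_n^2\to0$, then $\hat\ph$ exists with probability tending to one, and
\[
|\tilde\et-\et_0|+\max_j\|\tilde s_j-s_{0j}\|_2=O_P\{(p/n)^{1/2}+e_n\}.
\]
\item[(b)] If $p^3/n\to0$ and $\sqrt n\,e_n\to0$, then for every sequence of nonzero vectors $\bc_n$,
\[
\frac{\sqrt n\,\bc_n^T(\hat\ph-\ph_n)}{(\bc_n^T\boldsymbol\Sigma_n\bc_n)^{1/2}}\overset{D}{\to}N(0,1).
\]
In particular, $\tilde\et$ is $\sqrt n$-consistent.
\item[(c)] If the basis is fixed and its span contains the $s_{0j}$, with true parameter $\ph_0$, then $\boldsymbol\Sigma_n$ has a limit $\boldsymbol\Sigma$ and $\sqrt n(\hat\ph-\ph_0)\overset{D}{\to}N(\mathbf 0,\boldsymbol\Sigma)$.
\end{enumerate}
\end{theorem}

The strength of the memory appears in none of the rates or conditions on $p$. The baseline $\mu_0$ is only required to be bounded, and $v$ need not be a spline.

For cubic splines on an interval and $s_{0j}\in C^4$ one has $e_n=O(p^{-4})$ (de Boor, 1978). Part (a) with $p\asymp n^{1/9}$ then gives the rate $n^{-4/9}$, the same as for independent replications (Gervini, 2022). Part (b) requires undersmoothing, $n^{1/8}\ll p\ll n^{1/3}$; we do not claim that this range is optimal.

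Standard errors can be obtained from batch means (Carlstein, 1986). Cut the series into $J=\lfloor n/\ell\rfloor$ consecutive batches of length $\ell$, a multiple of $r$. Let $\hat{\boldsymbol\Psi}_i$ be the sum of $\nabla\log\pi_t(u;\hat\ph)$ over the events in batch $i$, and put
\[
\hat\bG=-\nabla^2L_n(\hat\ph),\qquad \hat{\mathbf M}=\frac1{J\ell}\sum_{i=1}^J\hat{\boldsymbol\Psi}_i\hat{\boldsymbol\Psi}_i^T,\qquad \hat{\boldsymbol\Sigma}=\hat\bG^{-1}\hat{\mathbf M}\hat\bG^{-1}.
\]

\begin{theorem}\label{t:se}
Under the conditions of Theorem \ref{t:cond}(b), if $\ell\to\infty$ and $\ell p^3/n\to0$, then $\bc_n^T\hat{\boldsymbol\Sigma}\bc_n/\bc_n^T\boldsymbol\Sigma_n\bc_n\overset{P}{\to}1$.
\end{theorem}

Hence $\bc_n^T\hat\ph\pm z_{\alpha/2}(\bc_n^T\hat{\boldsymbol\Sigma}\bc_n/n)^{1/2}$ gives pointwise intervals of asymptotic level $1-\alpha$ for the trend and for $s_{0j}(u)$. The bias $e_n$ is negligible in the latter case, because a span containing the constants forces $|\be(u)|\ge|R|^{-1/2}$. The user does not need to know $K$ or the rate of decay of $\gamma_k$.

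\section{Examples}\label{s:ex}

Take $Y_t(u)=Z_t\zeta(u)$, with $\zeta\ge0$ continuous and not identically zero, and
\[
\cov(Z_0,Z_k)=(1+|k|)^{-\alpha}\cos(\omega k),\qquad 0<\alpha<1 .
\]
This is a covariance by P\'olya's criterion, and A5 holds. We have $\nu_n\asymp n^{1-\alpha}$: row sums give the upper bound, and the test function $e^{\ii\omega t}\zeta(u)$ gives the lower bound. Also $\|\Gamma_n\|_{\HS}^2\asymp n\sum_{k=1}^nk^{-2\alpha}$.

\paragraph{Cyclical memory.} Let $\omega\notin(2\pi/r)\mathbb Z$. By Dirichlet's test, the middle term of (\ref{e:rate}) is $O(n)$. So $\sigma_n$ is of order $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-\alpha}$ according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$. Thus $\hat\kk$ is asymptotically Normal if and only if $\alpha\ge1/2$, and A5 alone does not imply normality. This example violates A6, so Theorem \ref{t:cond} says nothing about it.

\paragraph{Ordinary long memory.} Let $\omega=0$. Then $\sigma_n\asymp n^{-\alpha/2}$ and (\ref{e:crit}) holds. Suppose each $\log\lambda_{0j}$ is in the span of $\be$, and let $\Pi_j$ be the projection onto that span in $L^2(\lambda_{0j}\,du)$. The proof of Theorem \ref{t:rate} gives
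\[
\hat\kk-\kk_0=\bH_n^{-1}\frac1n\int\bz\,mY+o_P(\sigma_n).
\]
By Dirichlet's test, replacing each $Z_t$ here by the sample mean $\bar Z_n$ costs $O_P(n^{-1/2})$. Solving the resulting weighted least squares problem,
\[
(\hat\te_j-\te_j^*)^T\be=\bar Z_n\,\Pi_j\zeta+o_P(\sigma_n).
\]
The working-likelihood estimator of the seasonal components therefore has error of exact order $n^{-\alpha/2}$, unless all the $\Pi_j\zeta$ coincide.

For a concrete case, take quadratic polynomials on $[-1,1]$, $d=2$, $\zeta(u)=|u|$, $\lambda_{01}=1$ and $\lambda_{02}=e^{\epsilon u^2}$. The means and the variance are all in the span. The residual $\varrho=\zeta-\Pi_1\zeta=|u|-(3+15u^2)/16$ has $\int_{-1}^1\varrho u^4\,du=-1/105$. Hence $\int_{-1}^1\varrho u^2e^{\epsilon u^2}du\ne0$, and $\Pi_2\zeta\ne\Pi_1\zeta$, for small $\epsilon\ne0$.

With covariance $1/\log(e+|k|)$, the same calculation gives an error of order $(\log n)^{-1/2}$. For both covariances A6 holds with $K=1$, so the conditional-likelihood estimator is asymptotically Normal with error $n^{-1/2}$.

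\section*{Supplementary Material}

\subsection*{S1\quad Normal approximation}

Put $\EE(x)=\exp\{Y(x)-v(u)/2\}$, so that $\Lambda=m\EE$. The function $m$ is bounded above and away from zero. Decompose
\[
S(g)=P(g)+F(gm),\qquad F(f)=\int f(\EE-1).
\]
Given $Y$, the term $P(g)$ is a compensated Poisson integral with variance $\int g^2\Lambda$. Thus $\var S(g)=\int g^2m+\var F(gm)$.

Represent $Y(x)=W(h_x)$, where $W$ is isonormal on a separable Hilbert space $\HH$. Let $T_kf=\int f(x)h_x^{\otimes k}dx$, and let $I_k$ be the $k$-th multiple integral. We use these facts from Nourdin and Peccati (2012, ch.~2). First, there is an orthogonal expansion
\begin{equation}\label{e:chaos}
F(f)=\sum_{k\ge1}\frac{I_k(T_kf)}{k!},\qquad EI_k(T_kf)^2=k!\,\|T_kf\|^2=k!\iint f(x)f(x')\gamma(x,x')^k .
\end{equation}
Second, $\|I_k(\cdot)\|_{L^M}\le(M-1)^{k/2}\|I_k(\cdot)\|_{L^2}$ for $M\ge2$. Third, for a finite sum $F=\sum_k I_k(f_k)/k!$, integration by parts and the product formula give $E\{F\varphi(F)\}=E\{\tau\varphi'(F)\}$ for smooth $\varphi$ with bounded derivative, where
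\begin{equation}\label{e:tau}
\tau=\sum_{s\ge1}\sum_{i,j\ge0}\frac{I_{i+j}(f_{s+i}\tilde\otimes_sf_{s+j})}{(s+j)(s-1)!\,i!\,j!}
\end{equation}
and $\tilde\otimes_s$ is the symmetrized contraction of $s$ indices.

Write $\|T_{s+i}f\|_\op$ for the norm of this tensor as an operator from $\HH^{\otimes s}$ to $\HH^{\otimes i}$. That operator is $T_iD_fT_s^*$, where $D_f$ is multiplication by $f$. The next lemma is a form of the Malliavin--Stein bound.

\begin{lemma}\label{l:stein}
Suppose $f$ is bounded, $\|T_kf\|\le B^kA$ for $k\ge1$, and $\|T_{s+i}f\|_\op\le B^{s+i}\delta$ for $s,i\ge1$. Then, with $C_B$ depending only on $B$,
\[
|Ee^{\ii F(f)}-e^{-\var F(f)/2}|\le C_BA\delta .
\]
If $f=gm$, then also
\[
|Ee^{\ii S(g)}-e^{-\var S(g)/2}|\le C_BA\delta+E|F(g^2m)|+\int|g|^3m .
\]
\end{lemma}

\emph{Proof.} By $L^2$ convergence we may truncate (\ref{e:chaos}). The terms $i=j=0$ of (\ref{e:tau}) add up to $\var F$. Every other contraction is a product of two operators, one of which can be bounded in operator norm. Its norm is therefore at most $B^{2s+i+j}A\delta$. Since $(i+j)!\le2^{i+j}i!j!$,
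\[
\|\tau-\var F\|_{L^2}\le A\delta\sum_{s,i,j}\frac{2^{(i+j)/2}B^{2s+i+j}}{(s-1)!\sqrt{i!\,j!}}=C_BA\delta .
\]
The derivative of $e^{y^2\var F/2}Ee^{\ii yF}$ is $-ye^{y^2\var F/2}E\{(\tau-\var F)e^{\ii yF}\}$. Integrating over $[0,1]$ gives the first bound.

Next, $E(e^{\ii P(g)}\mid Y)=\exp\int(e^{\ii g}-1-\ii g)\Lambda$. The exponent has nonpositive real part and differs from $-\frac12\int g^2m$ by at most $|F(g^2m)|+\int|g|^3\Lambda$. The exponential is $1$-Lipschitz on the left half-plane, which gives the second bound. $\square$

\medskip
We also need Schur's product inequality. For bounded measurable families $h'_x,h''_x$ in Hilbert spaces, let $T''f=\int fh''$. Expanding $h'_x$ in an orthonormal basis shows that
\begin{equation}\label{e:schur}
\Big\|\int f\,h'\otimes h''\Big\|\le\sup_x\|h'_x\|\;\|T''\|\;\|f\|_2 .
\end{equation}
Hence $\|T_k\|^2\le\bar v^{k-1}\nu_n$. From (\ref{e:chaos}),
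\begin{equation}\label{e:hs}
\|T_1f\|^2\le\var F(f),\qquad \|T_kf\|^2\le\bar v^{k-2}\|f\|_\infty^2\|\Gamma_n\|_{\HS}^2\quad(k\ge2).
\end{equation}
So Lemma \ref{l:stein} always applies with $\delta=C\|g\|_\infty\nu_n$, and $EF(g^2m)^2\le C\|g\|_\infty^4n\nu_n$. Therefore
\begin{multline}\label{e:gen}
|Ee^{\ii S(g)}-e^{-\var S(g)/2}|\le C\big[\{\var S(g)\}^{1/2}+\|g\|_\infty\|\Gamma_n\|_{\HS}\big]\|g\|_\infty\nu_n\\
+C\|g\|_\infty^2(n\nu_n)^{1/2}+Cn\|g\|_\infty^3 .
\end{multline}

\subsection*{S2\quad Proof of Theorem \ref{t:rate}}

The definition of $\te_j^*$ gives $\int_R\be(\lambda_{0j}-e^{\te_j^{*T}\be})=0$. Since constants are in the span, $\int_R\bz_t(m_t-e^{\kk_0^T\bz_t})=0$ for each $t$. Thus $\bU_n=S(\bz)/n$. There is also a fixed vector $\mathbf e$ with $\mathbf e^T\bz\equiv1$.

\emph{Moments.} The Poisson part of $S(\bz)$ has total variance of order $n$. The first term of (\ref{e:chaos}) is $\int\bz\,mY$. The remaining terms have total variance at most $C\|\Gamma_n\|_{\HS}^2$ by (\ref{e:hs}). In direction $\mathbf e$, the second term alone has variance $\frac12\iint m(x)m(x')\gamma(x,x')^2\ge\|\Gamma_n\|_{\HS}^2/C$. This proves (\ref{e:rate}). Since $\nu_n^2\le\|\Gamma_n\|_{\HS}^2\le\nu_n\tr\Gamma_n\le Cn\nu_n$, we get
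\begin{equation}\label{e:sand}
(n^{1/2}+\nu_n)/C\le n\sigma_n,\qquad \sigma_n^2\le C(1+\nu_n)/n\le C .
\end{equation}

Let $M$ be even and $|g|\le C$. The cumulants of $P(g)$ given $Y$ are $\int g^k\Lambda$ for $k\ge2$. Hence $EP(g)^M\le C_ME(1+\int\Lambda)^{M/2}\le C_Mn^{M/2}$. The moment inequality for $I_k$ and (\ref{e:hs}) give $\|F(gm)\|_{L^M}\le C_M(\|T_1(gm)\|+\|\Gamma_n\|_{\HS})$. Taking $g$ to be the components of $\bz$,
\begin{equation}\label{e:mom}
E|\bU_n|^M\le C_M\sigma_n^M .
\end{equation}

\emph{Linearization.} The matrix $-\nabla^2\rho_n(\kk)$ is not random. By A3 and A4 it is positive definite for $n\ge r$. On the unit ball around $\kk_0$ it is uniformly Lipschitz, with eigenvalues in $[1/C,C]$. By periodicity, $\bH_n$ converges to some $\bH$.

There is thus a constant $\epsilon>0$ such that, when $|\bU_n|\le\epsilon$, we have $\rho_n<\rho_n(\kk_0)$ on the boundary of the ball, so $\hat\kk$ lies inside. Whenever $\hat\kk$ is in the ball, $\bU_n=\bar\bH(\hat\kk-\kk_0)$, where $\bar\bH$ is the average of $-\nabla^2\rho_n$ over the segment. Consequently, with nonrandom constants,
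\begin{equation}\label{e:lin}
\begin{gathered}
\min(|\hat\kk-\kk_0|,1)\asymp\min(|\bU_n|,1),\\
|\hat\kk-\kk_0-\bH_n^{-1}\bU_n|\le C|\bU_n|^2\quad\text{if }|\bU_n|\le\epsilon .
\end{gathered}
\end{equation}
By (\ref{e:mom}) and the Paley--Zygmund inequality, $P(|\bU_n|\ge\sigma_n/2)\ge1/C$. With (\ref{e:lin}) this gives both bounds on $\hat\kk$. So consistency is equivalent to $\sigma_n\to0$, and by (\ref{e:sand}) to $\nu_n=o(n)$. Under A5, $\nu_n\le\|\Gamma_n\|_{\HS}=o(n)$. $\square$

\subsection*{S3\quad Proofs of Theorem \ref{t:iff} and Corollary \ref{c:suff}}

\emph{Sufficiency.} Apply (\ref{e:gen}) to $g=\bc^T\bH_n^{-1}\bz/(n\sigma_n)$. Here $\|g\|_\infty\le C|\bc|/(n\sigma_n)$ and $\var S(g)\le C|\bc|^2$. Since $\|\Gamma_n\|_{\HS}\le Cn\sigma_n$ and $n\sigma_n^2\ge1/C$, each term is bounded by the right side of (\ref{e:cf}). By (\ref{e:lin}), replacing $S(g)$ with $\bc^T(\hat\kk-\kk_0)/\sigma_n$ costs at most $2P(|\bU_n|>\epsilon)+C|\bc|\sigma_n\le C(1+|\bc|)\sigma_n$. By (\ref{e:sand}), $\sigma_n\le C(1+\nu_n)/(n\sigma_n)$. This proves (\ref{e:cf}), and sufficiency follows.

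\emph{Necessity.} By (\ref{e:lin}),
\[
\mathbf e^T\bH(\hat\kk-\kk_0)/\sigma_n=S(1)/(n\sigma_n)+o_P(1).
\]
Suppose all limit points of this sequence are Normal, possibly degenerate. By (\ref{e:mom}) all moments converge along convergent subsequences. Hence
\begin{equation}\label{e:subg}
\limsup_n\|S(1)\|_{L^M}/(n\sigma_n)\le C\sqrt M
\end{equation}
for every even $M$, with $C$ independent of $M$.

We may assume $\nu_n>0$. Let $\varphi$ be a unit eigenfunction of $\Gamma_n$ for $\nu_n$, and let $\xi=\nu_n^{-1/2}\int\varphi Y$, which is standard Normal. The function $\chi(x)=\cov\{Y(x),\xi\}$ satisfies $\chi^2\le\bar v$ and $\int\chi^2=\nu_n$. We have
\[
E\{S(1)\mid\xi\}=\int m\,(e^{\chi\xi-\chi^2/2}-1).
\]
The even part of this function of $\xi$ is
\[
\int m\,\{e^{-\chi^2/2}\cosh(\chi\xi)-1\}\ \ge\ \frac12\Big(\int m\chi^2\Big)(e^{-\bar v/2}\xi^2-1).
\]
Neither conditioning nor taking the even part increases the $L^M$ norm, and $\|\xi^2\|_{L^M}\ge M/e$. Thus
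\[
\|S(1)\|_{L^M}\ge\nu_n(e^{-1-\bar v/2}M-1)/C
\]
for large $M$. Comparing with (\ref{e:subg}) and letting $M\to\infty$ gives (\ref{e:crit}).

If (\ref{e:crit}) fails, $\mathbf e^T\bH(\hat\kk-\kk_0)/\sigma_n$ therefore has a non-Normal, hence nondegenerate, limit point. The convergence of types theorem gives the last assertion. $\square$

\medskip
\emph{Corollary \ref{c:suff}(a).} For every $L$,
\[
\nu_n\le\sum_{|k|<n}\|\gamma_k\|_2\le\sum_{|k|\le L}\|\gamma_k\|_2+\Big(2n\sum_{|k|>L}\|\gamma_k\|_2^2\Big)^{1/2}.
\]
So $\nu_n=o(\sqrt n)$, while $\|\Gamma_n\|_{\HS}=O(\sqrt n)$. The Poisson part of the variance gives $\boldsymbol\Omega_n\ge\mathbf I/C$. Thus $g=n^{-1/2}\bc^T\boldsymbol\Omega_n^{-1/2}\bH_n^{-1}\bz$ has $\|g\|_\infty=O(n^{-1/2})$ and $\var S(g)=|\bc|^2$, and (\ref{e:gen}) tends to zero. The remainder in (\ref{e:lin}) is $O_P(\sigma_n^2)=o_P(n^{-1/2})$ by (\ref{e:sand}).

\emph{Corollary \ref{c:suff}(b).} Nonnegativity gives $\iint\gamma\le C\var\int mY\le Cn^2\sigma_n^2$. Split $\Gamma_n$ into lags $|k|\le L$ and $|k|>L$, and bound the second part by its Hilbert--Schmidt norm. This yields
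\[
\nu_n\le C(2L+1)+Cn\sigma_n\sup_{|k|>L}\|\gamma_k\|_\infty^{1/2}.
\]
Divide by $n\sigma_n$, and let $n\to\infty$ and then $L\to\infty$. $\square$

\subsection*{S4\quad Balanced weights}

From now on $n=Nr$ and A1--A6 hold. Call $f$ \emph{balanced} if it is bounded, $r$-periodic in $t$, and $\sum_{a=1}^rf(a,u)=0$ for every $u$. Equivalently, $f(\cdot,u)$ is a combination of the $e^{2\pi\ii lt/r}$ with $0<l<r$. The components of $\tw m$ are balanced, and this is why conditioning removes long memory.

\begin{lemma}\label{l:bal}
There are a constant $B$ and a sequence $\epsilon_n\to0$ such that, for every balanced $f$ and all $k,s,i\ge1$,
\[
\|T_kf\|\le B^k\|f\|_2,\qquad \|T_{s+i}f\|_\op\le B^{s+i}\epsilon_n\|f\|_2 .
\]
\end{lemma}

\emph{Proof.} Take $\HH$ to be the closed span of the $h_{t,u}$, and let $\mathcal U$ be the orthogonal operator with $\mathcal Uh_{t,u}=h_{t+1,u}$. Fix $k$, with $k=s+i$ for the second bound. Let $\Pi$ be the spectral projection of $\mathcal U$ onto the frequencies $|\omega|\le\pi/(rk)$. Put $h^L=\Pi h$ and $h^H=h-h^L$. Then
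\begin{equation}\label{e:tele}
h^{\otimes k}=(h^L)^{\otimes k}+\sum_{l=1}^k(h^L)^{\otimes(l-1)}\otimes h^H\otimes h^{\otimes(k-l)} .
\end{equation}

On the range of $\Pi^{\otimes k}$, the operator $\mathcal U^{\otimes k}$ has frequencies in $[-\pi/r,\pi/r]$. On this interval the sums $\sum_{t\le n}e^{\ii(\omega+2\pi l/r)t}$, $0<l<r$, are bounded uniformly in $n$. By the spectral theorem,
\[
\Big\|\int f\,(h^L)^{\otimes k}\Big\|\le C\bar v^{k/2}\int_R\max_a|f(a,u)|\,du\le C\bar v^{k/2}n^{-1/2}\|f\|_2 .
\]
This bounds the operator norm of that term as well.

Outside the range of $\Pi$ we have $|1-e^{\ii\omega}|\ge2/(rk)$. So for every $\varphi\in L^2(E_n)$,
\[
\Big\|\int\varphi h^H\Big\|\le(rk)^K\|(I-\mathcal U)^KT_1\varphi\|\le Ck^K\|\varphi\|_2 ,
\]
where the last step uses A6 and Young's inequality. By (\ref{e:schur}), each of the other $k$ terms in (\ref{e:tele}) contributes at most $Ck^K\bar v^{(k-1)/2}\|f\|_2$ to $\|T_kf\|$. This proves the first bound.

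For the second bound, split such a term into its first $s$ and last $i$ factors. One block contains $h^H$. The other, of size $j\in\{s,i\}$, is an orthogonal projection of $h^{\otimes j}$. By (\ref{e:schur}), the term has operator norm at most $Ck^K\bar v^{(k-j-1)/2}\|T_jD_f\|$. Periodicity gives $\int_Rf(t,u)^2du\le r\|f\|_2^2/n$ for each $t$. Hence
\[
\|T_jD_f\|^4\le\iint f(x)^2f(x')^2\gamma(x,x')^{2j}\le r^2\bar v^{2j-2}\|f\|_2^4\;\frac1n\sum_{|t|<n}\|\gamma_t\|_\infty^2 .
\]
The last average tends to zero by A5. Take $\epsilon_n$ to be its fourth root plus $n^{-1/2}$, and absorb the powers of $k$ into $B^k$. $\square$

\medskip
For $1\le a\le r$ define
\[
\Xi_a(u)=\frac1N\sum_{i=0}^{N-1}\EE(a+ir,u),\qquad \Delta_a=\sqrt N\Big(\Xi_a-\frac1r\sum_{a'}\Xi_{a'}\Big),\qquad \omega_n=\max_a\|\Xi_a-1\|_\infty .
\]

\begin{lemma}\label{l:cov}
We have $E\omega_n\to0$. The kernels $\cov\{\Delta_a(u),\Delta_{a'}(u')\}$ are uniformly bounded and converge pointwise as $N\to\infty$.
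\end{lemma}

\emph{Proof.} By A5, $\Xi_a(u)\to1$ in $L^2$ for each $u$. By Fernique's theorem, $E\sup_u\EE(0,u)<\infty$, so the expected modulus of continuity of $\EE(0,\cdot)$ tends to zero. It dominates the expected modulus of $\Xi_a$ for every $N$. A finite net in $R$ now gives $E\omega_n\to0$.

Fix $u,u'$ and write $\gamma_t(u,u')=\int_{-\pi}^\pi e^{\ii t\omega}\Phi(d\omega)$. The complex measure $\Phi$ has total variation at most $\bar v$. By A6, away from zero it has a continuous density bounded by $C|\omega|^{-2K}$. The cross-covariance $e^{\gamma_t(u,u')}-1$ of $\EE$ has spectral measure $\sum_{k\ge1}\Phi^{*k}/k!$.

For each $k$, use a continuous cutoff to write $\Phi=\Phi_L+\Phi_H$. Here $\Phi_L$ is supported in $|\omega|\le\pi/(rk)$, and $\Phi_H$ has a continuous density bounded by $Ck^{2K}$. Telescoping as in (\ref{e:tele}), $\Phi^{*k}-\Phi_L^{*k}$ has a continuous density bounded by $Ck^{2K+1}\bar v^{k-1}$. Sum over $k$ with weights $1/k!$. The spectral measure of $\EE$ is then a finite measure on $[-\pi/r,\pi/r]$ plus a measure with continuous density, with bounds uniform in $u,u'$.

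Now $\Delta_a(u)$ is a fixed combination of the sums $n^{-1/2}\sum_{t\le n}e^{2\pi\ii lt/r}\EE(t,u)$, $0<l<r$. The first measure contributes $O(1/n)$ to their covariances. The second contributes a bounded, convergent amount at equal frequencies, by Fej\'er's theorem, and $O(\log n/n)$ at distinct frequencies. $\square$

\subsection*{S5\quad Proof of Theorem \ref{t:cond}}

All constants below are independent of $p$.

\emph{The matrices.} Let $\mathbf C(u)=\sum_a\pi_a(u)\tw_a(u)\tw_a(u)^T$, so that $\bG=n^{-1}\int\mathbf Cm$. The $\pi_a$ are bounded below. By the linear independence in A3,
\[
\ph^T\mathbf C(u)\ph\asymp\sum_{j<d}\{\boldsymbol\xi_j^T\be(u)\}^2+|\et|^2
\]
uniformly in $u$ and $\ph$. Integrating shows that $\bG$ has eigenvalues in $[1/C,C]$.

Write
\[
\tilde\bU=n^{-1}S(\tw)=\bU_P+\bU_F,\qquad \bU_P=n^{-1}P(\tw),\qquad \bU_F=n^{-1}F(\tw m).
\]
Since $\tw m$ is balanced,
\[
\sqrt n\,\bU_F=r^{-1/2}\sum_a\int_R\tw_am_a\Delta_a\,du .
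\]
The bound on $\bG$ and the Cauchy--Schwarz inequality give $n|\bU_F|^2\le C\sum_a\|\Delta_a\|_2^2$. By Lemma \ref{l:cov} and bounded convergence of the kernels in $L^2(R\times R)$,
\begin{equation}\label{e:Q}
\tr\bQ_n\le C,\qquad \|\bQ_{n'}-\bQ_{n''}\|\to0\quad\text{as }n',n''\to\infty ,
\end{equation}
uniformly over the basis, the same basis being used for the lengths $n'$ and $n''$. This proves the claim about the eigenvalues of $\boldsymbol\Sigma_n$, and its convergence for a fixed basis. It also gives $|\bU_F|=O_P(n^{-1/2})$, while $E|\bU_P|^2=\tr\bG/n\le Cp/n$.

Let $\bG_0=n^{-1}\sum_t\sum_{u\in X_t}\mathbf C(u)$ and $\bG_Y=E(\bG_0\mid Y)$. By periodicity, both $\bG_Y$ and $n^{-1}\int\tw\tw^T\Lambda$ lie between $(1-\omega_n)\bG$ and $(1+\omega_n)\bG$. The Poisson variance formula and A4 give $E\|\bG_0-\bG_Y\|_{\HS}^2\le Cp^2/n$.

\emph{Part (a).} We use a standard argument for concave sieve likelihoods (e.g.\ Huang, 2001). Put $\delta(\ph)=C(\sqrt p\,|\ph-\ph_n|+e_n)$, with $C$ large enough that all ratios $\pi_a(u;\ph)/\pi_a(u)$ lie within $e^{\pm\delta(\ph)}$. A variance is a minimum of weighted sums of squares, so
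\begin{equation}\label{e:hess}
e^{-\delta(\ph)}\bG_0\le-\nabla^2L_n(\ph)\le e^{\delta(\ph)}\bG_0 .
\end{equation}
If $\delta(\ph)\le1$, then for every $\bc$,
\begin{equation}\label{e:score}
|\bc^T\{\nabla\log\pi_t(u;\ph)-\tw_t(u)\}|\le C\delta(\ph)\{\bc^T\mathbf C(u)\bc\}^{1/2}.
\end{equation}
There are $O_P(n)$ events and $\|\bG_0\|=O_P(1)$. Summing (\ref{e:score}) and using Cauchy--Schwarz,
\[
\nabla L_n(\ph_n)=\tilde\bU+O_P(e_n)=O_P(r_n),\qquad r_n=(p/n)^{1/2}+e_n .
\]
By hypothesis $\sqrt p\,r_n\to0$. So, for fixed $L$, (\ref{e:hess}) shows that $-\nabla^2L_n\ge\mathbf I/C$ on the ball of radius $Lr_n$ around $\ph_n$, with probability tending to one. By concavity, $\hat\ph$ exists and lies in this ball with probability arbitrarily close to one when $L$ is large. Orthonormality of $\be$ gives (a).

\emph{Parts (b) and (c).} Now $r_n\asymp(p/n)^{1/2}$. By (\ref{e:hess}), the average of $-\nabla^2L_n$ between $\ph_n$ and $\hat\ph$ is within $O_P(p/\sqrt n)$ of $\bG_Y$. Hence
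\[
\hat\ph-\ph_n=\bG_Y^{-1}\tilde\bU+O_P(p^{3/2}/n+e_n)=\bG_Y^{-1}\tilde\bU+o_P(n^{-1/2}).
\]

The convergence of $\bG_Y$ may be arbitrarily slow, so we replace it by $\bG$ one direction at a time. Take $|\bc_n|=1$. The vector $\mathbf y=(\bG_Y^{-1}-\bG^{-1})\bc_n$ is a function of $Y$ and is $o_P(1)$. Thus $\sqrt n\,\mathbf y^T\bU_F=o_P(1)$, and
\[
E\{n(\mathbf y^T\bU_P)^2\mid Y\}\le(1+\omega_n)\,\mathbf y^T\bG\mathbf y=o_P(1).
\]
It follows that
\[
\sqrt n\,\bc_n^T(\hat\ph-\ph_n)=S(g)+o_P(1),\qquad g=n^{-1/2}\bc_n^T\bG^{-1}\tw .
\]
Here $\var S(g)=\bc_n^T\boldsymbol\Sigma_n\bc_n$ and $gm$ is balanced. Also $\|g\|_2\le C$, $\|g\|_\infty\le C(p/n)^{1/2}$ and $|F(g^2m)|\le C\omega_n$. For each real $y$, Lemmas \ref{l:stein}--\ref{l:cov} give
\[
|Ee^{\ii yS(g)}-e^{-y^2\var S(g)/2}|\le C_y\{\epsilon_n+E\omega_n+(p/n)^{1/2}\}\to0 .
\]
This proves (b). Part (c) follows by the Cram\'er--Wold device. $\square$

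\subsection*{S6\quad Proof of Theorem \ref{t:se}}

Let $\boldsymbol\Psi_i$ be the sum of $\tw$ over the events in batch $i$. Split it as $\mathbf P_i+\mathbf F_i$, its Poisson and latent parts. Let $n_i$ be the number of events in the batch and $\bar\Lambda_i$ the integral of $\Lambda$ over it. Both have second moment at most $C\ell^2$.

\emph{Estimated parameters.} By (\ref{e:score}), $|\hat{\boldsymbol\Psi}_i-\boldsymbol\Psi_i|\le C\sqrt p\,\delta(\hat\ph)\,n_i$, and $\delta(\hat\ph)=O_P(p/\sqrt n)$. Therefore
\begin{equation}\label{e:plug}
\frac1{J\ell}\sum_i|\hat{\boldsymbol\Psi}_i-\boldsymbol\Psi_i|^2=O_P(\ell p^3/n)=o_P(1).
\end{equation}

\emph{Poisson terms.} The matrix $\hat\bQ=(J\ell)^{-1}\sum_i\mathbf F_i\mathbf F_i^T$ has trace $O_P(1)$ by (\ref{e:Q}). Given $Y$, the $\mathbf P_i$ are independent and centered, with
\[
E(|\mathbf P_i|^2\mid Y)\le Cp\bar\Lambda_i,\qquad E(|\mathbf P_i|^4\mid Y)\le Cp^2(\bar\Lambda_i+\bar\Lambda_i^2).
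\]
Note that $p^2/J\to0$. The matrix $(J\ell)^{-1}\sum_i\mathbf P_i\mathbf P_i^T$ is within $O_P(p/\sqrt J)$ of its conditional mean, which is within $C\omega_{J\ell}$ of $\bG$. The cross term $(J\ell)^{-1}\sum_i\mathbf P_i\mathbf F_i^T$ has conditional mean squared Hilbert--Schmidt norm at most
\[
Cp\,\tr\hat\bQ\;\max_i\bar\Lambda_i/(J\ell)=O_P(p/\sqrt J).
\]
Together with (\ref{e:plug}), this gives $\|\hat{\mathbf M}-\bG-\hat\bQ\|=o_P(1)$. In particular $\|\hat{\mathbf M}\|=O_P(1)$. Moreover $\|\hat\bG-\bG\|=o_P(1)$ by (\ref{e:hess}). Taking $|\bc_n|=1$ and $\mathbf y_n=\bG^{-1}\bc_n$, it remains to prove that $\mathbf y_n^T(\hat\bQ-\bQ_n)\mathbf y_n\to0$ in probability.

\emph{Latent term.} By a subsequence argument we may assume $\mathbf y_n^T\bQ_n\mathbf y_n\to\varsigma^2$. The variables $Z_i=\ell^{-1/2}\mathbf y_n^T\mathbf F_i$ are centered and stationary in $i$. By (\ref{e:Q}), $\var(Z_1+\dots+Z_I)\to I\varsigma^2$ for every fixed $I$. Taking second differences in $I$ shows that $\cov(Z_i,Z_{i'})\to0$ for $i\ne i'$.

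A fixed linear combination of $Z_1,\dots,Z_I$ equals $F(f)$, where $f$ is a sum of $I$ time shifts of balanced functions on $E_\ell$ with bounded $L^2$ norms. Lemma \ref{l:bal} applies to each of them. By the triangle inequality, Lemma \ref{l:stein} applies to $f$ with $A=O(1)$ and $\delta=O(\epsilon_\ell)$. Thus $(Z_1,\dots,Z_I)$ converges in law to independent $N(0,\varsigma^2)$ variables. Second moments also converge, so the $Z_i^2$ are uniformly integrable, and
\[
\limsup_nE\Big|\frac1I\sum_{i\le I}Z_i^2-\varsigma^2\Big|\le\varsigma^2\sqrt{2/I}.
\]
Divide the $J$ batches into consecutive groups of $I$, leaving fewer than $I$ over. By stationarity, the same bound holds for $\mathbf y_n^T\hat\bQ\mathbf y_n=J^{-1}\sum_{i\le J}Z_i^2$. Letting $I\to\infty$ completes the proof. $\square$

\section*{References}

\begin{description}
\item Barreto-Souza, W., and Chan, N.H. (2026). Generalised linear models driven by latent processes: asymptotic theory and applications. arXiv:2602.16540.
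\item Breuer, P., and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis} \textbf{13} 425--441.
\item Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Annals of Statistics} \textbf{14} 1171--1179.
\item Davis, R.A., Dunsmuir, W.T.M., and Wang, Y. (2000). On autocorrelation in a Poisson regression model. \emph{Biometrika} \textbf{87} 491--505.
\item Davis, R.A., and Wu, R. (2009). A negative binomial model for time series of counts. \emph{Biometrika} \textbf{96} 735--749.
\item de Boor, C. (1978). \emph{A Practical Guide to Splines.} Springer, New York.
\item Diggle, P.J., and Rowlingson, B.S. (1994). A conditional approach to point process modelling of elevated risk. \emph{Journal of the Royal Statistical Society Series A} \textbf{157} 433--440.
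\item Dobrushin, R.L., and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} 27--52.
\item D\"uker, M.-C., Ruiz-Medina, M.D., and Zoubouloglou, P. (2026). A Dobrushin--Major--Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011.
\item Gervini, D. (2022). Spatial kriging for replicated temporal point processes. \emph{Spatial Statistics} \textbf{51} 100681.
\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884, versions of May and December 2026.
\item Hessellund, K.B., Xu, G., Guan, Y., and Waagepetersen, R. (2022). Semiparametric multinomial logistic regression for multivariate point pattern data. \emph{Journal of the American Statistical Association} \textbf{117} 1500--1515.
\item Huang, J.Z. (2001). Concave extended linear modeling: a theoretical synthesis. \emph{Statistica Sinica} \textbf{11} 173--197.
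\item Ivanov, A.V., Leonenko, N., Ruiz-Medina, M.D., and Savich, I.N. (2013). Limit theorems for weighted nonlinear transformations of Gaussian stationary processes with singular spectra. \emph{Annals of Probability} \textbf{41} 1088--1114.
\item Maini, L., and Nourdin, I. (2024). Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. \emph{Annals of Probability} \textbf{52}; arXiv:2206.14458.
\item M\o ller, J., and Waagepetersen, R.P. (2004). \emph{Statistical Inference and Simulation for Spatial Point Processes.} Chapman and Hall/CRC, Boca Raton.
\item Nourdin, I., and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus.} Cambridge University Press.
\item Rosenblatt, M. (1981). Limit theorems for Fourier transforms of functionals of Gaussian sequences. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{55} 123--132.
\item Taqqu, M.S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{50} 53--83.
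\item Viitasaari, L. (2015). Sufficient and necessary conditions for limit theorems for quadratic variations of Gaussian sequences. arXiv:1502.01370.
\item Yajima, Y. (1991). Asymptotic properties of the LSE in a regression model with long-memory stationary errors. \emph{Annals of Statistics} \textbf{19} 158--177.
\end{description}

\end{document}
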